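# Learning Delivery Portions of Arbitrary Shape: A Separation Theorem for Panoramic Scene Delivery over Lipschitz Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—An access point that streams an interactive panorama must guess where the user will look and send that region over an unreliable link. Existing regret guarantees choose from a short list of preset portions and assume that the user and the channel are i.i.d. and independent. We remove the list and both assumptions. Viewports and channels may form any sequence fixed in advance, provided that the transmission success probability is Lipschitz in the rate and bounded away from zero. The viewport and one acknowledgment bit are reported after each slot. For every policy class, we show that the minimax regret over $n$ slots lies between $M(n)/2$ and $\tilde O(\max_{m\le n}(n/m)^{2/3}(1+M(m)))$, where $M$ is the minimax loss of a noiseless prediction problem with no channel. For convex viewports containing a ball of fixed radius in a scene of dimension $d\ge2$, the minimax regret against all measurable portions is $\tilde\Theta(n^{\max\{2/3,\,1-1/d\}})$. Thus, in dimensions two and three, learning the whole shape of the portion has the same regret exponent as learning only its size. If only the prediction and transmission outcomes are reported, the regret of the same problem is $n^{1-o(1)}$. The results are information-theoretic: our algorithm does not run in polynomial time.**

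## I. Introduction

A frame of an interactive panoramic scene is useful only if the delivered portion contains the user's viewport and the transmission succeeds. Enlarging the portion helps the first event and hurts the second. Gupta, Chen, Li and Srikant [1] treated this trade-off as a bandit whose arms are $K$ given portions, and gave a KL-UCB algorithm that uses the two outcomes separately (see also [2]). Wu, Steiger, Li and Srikant [3] used the fact that the reported head pose reveals the prediction outcome of every arm, and found the optimal logarithmic regret for that feedback.

These results take the motion predictor and the list of portions as given. The experiments in [1], for example, use five rectangles. The access point (AP), however, may send any set of tiles, and the best set depends on how the user moves. A bound that sums over the arms says nothing about so large a choice. The analyses also need the user and the channel to be i.i.d. and independent, which [3] identifies as a limitation.

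We therefore ask how hard it is to learn *what* to send together with *how much* to send. One would expect the two difficulties to multiply. When head motion and fading are correlated, the best shape depends on the rate, and an acknowledgment describes only the rate that was used. At resolution $\delta$ there are $1/\delta$ rates and about $\exp(\delta^{1-d})$ relevant shapes in dimension $d$. Balancing $\delta n$ against $\sqrt{n\delta^{-d}}$ suggests regret $n^{3/4}$ for panoramas and $n^{4/5}$ for volumetric scenes.

We show that the difficulties do not multiply, as long as the success probability is Lipschitz in the rate and bounded away from zero. Under this assumption, and for arbitrary sequences fixed in advance, our contributions are the following.

1) We prove a separation theorem for viewport and acknowledgment feedback. For every policy class, the regret exponent is at least that of a noiseless prediction problem, and at most the larger of that exponent and $2/3$. The upper value is attained whenever the problem includes a nested continuum of viewports and matching portions (see Sections III and V).
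2) For convex viewports containing a ball of fixed radius, we determine the minimax regret against all measurable portions up to logarithmic factors. It is $n^{2/3}$ for $d=2,3$ and $n^{1-1/d}$ for $d\ge4$, even when a parametric motion predictor is learned at the same time (see Section IV-A).
3) We show that the viewport report is essential. With only the two outcome bits used in [1], the problem in 2) admits no regret bound $O(n^{1-\epsilon})$ with $\epsilon>0$ (see Section IV-B).

Our algorithm draws on several known ideas. Simulating a noiseless learner under guessed corrections goes back to [4], and [5] does this on a random subsample. For set-valued outcomes with full information, [6] proves that noiseless and agnostic learnability are equivalent. A tree of exponential-weights learners appears in [7], and chaining over nested subsamples appears in [8]. The chaining results of [7] require full or one-sided full information, and its bandit bounds use a single scale. Our rate selector is Exp3 [9] with a bonus for neglected learners, in the spirit of [10], [11].

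The new step is to refine the shape and the rate in *opposite* directions. Fine details of a portion affect few slots, so they can be learned from acknowledgments pooled over a wide range of rates. Coarse features need an accurate channel estimate, but there are few of them.

## II. Problem Formulation

The scene is a set $\Omega$ with a probability measure $|\cdot|$, where $|S|$ is the normalized number of bits in the portion $S$. Let $\mathcal V$ be a known family of measurable viewports. By convention it contains $\emptyset$, which represents an idle slot.

In slot $t\in\{1,\dots,n\}$, the AP sees a context $z_t$, such as the recent head trajectory. It selects a measurable portion $S_t$ and a rate $r_t\in[|S_t|,1]$, so padding is allowed. The prediction outcome is $X_t=\mathbb 1\{V_t\subseteq S_t\}$, where $V_t\in\mathcal V$ is the viewport. Given the past and the AP's decision, the transmission outcome $Y_t$ is Bernoulli with mean $\beta_t(r_t)$. The AP earns $X_tY_t$ and observes $(V_t,Y_t)$.

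The sequence $(z_t,V_t,\beta_t)_{t\le n}$ is unknown, arbitrary and fixed in advance. We fix known constants $L\ge2$ and $0<b\le1/4$ and assume the following throughout.

**Assumption 1.** *Each $\beta_t:[0,1]\to[b,1]$ is nonincreasing and $L$-Lipschitz.*

For example, Rayleigh fading gives $\beta_t(r)=\exp(-(2^{cr}-1)/\mathrm{SNR}_t)$. This satisfies the assumption whenever the mean SNR is bounded below, however it depends on time and on the viewports. Random sequences that do not react to the AP are covered by conditioning.

A *policy* $\pi$ consists of a rate $r_\pi\in[0,1]$ and a map $z\mapsto S_\pi(z)$ with $|S_\pi(z)|\le r_\pi$. For a nonempty class $\Pi$ of policies, the minimax regret is

$$R(n)\triangleq\inf_{\text{algorithm}}\ \sup_{\text{sequence}}\Big\{\sup_{\pi\in\Pi}\sum_{t=1}^n\beta_t(r_\pi)\mathbb 1\{V_t\subseteq S_\pi(z_t)\}-\mathbb E\sum_{t=1}^nX_tY_t\Big\}.$$

We compare this with a *noiseless problem*. Call a sequence $(z_t,V_t)$ *$r$-coverable* if some $\pi\in\Pi$ with $r_\pi\le r$ covers every viewport in it. A noiseless learner knows $r$. It maps its random coins, the past pairs $(z_s,V_s)$ and the current context to a portion $S$, and pays

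$$\mathrm{loss}_r(S,V)\triangleq\mathbb 1\{V\not\subseteq S\}+(|S|-r)^+ .$$

Let $M(m)$ be the supremum over $r\in[0,1]$ of the minimax expected total loss on $r$-coverable sequences of length at most $m$. (The loss is zero if there is no such sequence.) Define

$$\Phi=\Phi(n)\triangleq\max_{1\le m\le n}\,(n/m)^{2/3}\big(1+M(m)\big)\ \ge\ n^{2/3}.$$

Logarithms are natural. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

## III. Algorithm Design

Let $K$ be the power of two in $[n^{1/3},2n^{1/3})$. The *base rates* are $\mathcal G=\{1/K,2/K,\dots,1\}$. Put $h_k=2^k/K$, and let $J$ be the largest integer with $h_J\le b/(12L)$. We assume $J\ge1$, since otherwise $n\le(24L/b)n^{2/3}$ and our upper bound is trivial.

For $1\le k\le J$, split $\mathcal G$ into $1/h_k$ *level-$k$ bins* of $2^k$ consecutive rates. Let $I_k(u)$ be the level-$k$ bin containing $u$. We use the parameters

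$$\lambda=\frac{(4J+1)L}{b},\qquad \Gamma=8\lambda\Phi,\qquad H=\frac{128\,\Gamma\log n}{b},\qquad A=\frac{16H}{K^2},$$

$$\ell_k=h_k^{-3},\qquad m_k=\lceil n/\ell_k\rceil,\qquad s_k=64\,\Gamma h_k^2/b .$$

Since $K^3<8n$, each $\ell_k$ is an integer at most $n$, so $m_k\le\min\{n,2n/\ell_k\}$. Since $K^2\le4\Phi$, we have $A\ge1$ and $s_k\ge4$.

Let $\mathcal A_{u,k}$ be a noiseless learner whose expected loss is at most $1+M(m_k)$ on $u$-coverable sequences of length at most $m_k$. For each base rate $u$, Algorithm 1 builds a tree of copies of these learners. Each node $v$ proposes a portion $S_t(v)$ in each slot. Its *excess* and *score* are

$$e_t(v)=(|S_t(v)|-u)^+,\qquad f_t(v)=\mathbb 1\{V_t\subseteq S_t(v)\}-\lambda e_t(v).$$

---
**Algorithm 1: Proposal tree for base rate $u$**

- The root has level 0 and always proposes $\emptyset$.
- For each $k=1,\dots,J$, divide time into $m_k$ blocks of $\ell_k$ slots and draw $n$ independent *seeds*. A seed consists of coins for $\mathcal A_{u,k}$ and one independent uniform slot from each block. Sampled slots after $n$ are ignored.
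- A node $v$ of level $k-1$ has one child that copies its proposals. It has one further child for each pair of a level-$k$ seed and a set $F\subseteq\{1,\dots,n\}$ of at most $s_k$ slots.
- Such a child keeps a history, initially empty. In slot $t$ it proposes the output of $\mathcal A_{u,k}$ on the seed's coins, this history and $z_t$. An output larger than $u+1/\lambda$ is replaced by $\emptyset$.
- At the end of a block with sampled slot $\tau$, the child takes the bit $\mathbb 1\{f_\tau(v)>1/2\}$ and flips it if $\tau\in F$. It appends $(z_\tau,V_\tau)$ to its history if the result is 1, and $(z_\tau,\emptyset)$ otherwise.

---

Thus a child trains on the viewports that its parent covered, up to a few corrections. We always have $e_t(v)\le1/\lambda$ and $f_t(v)\in[-1,1]$. Given the seeds, these numbers are deterministic, because they do not depend on the AP's transmissions. A node of level $k-1$ has at most $(n+1)^{s_k+1}$ children, so

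$$\log(\text{number of children})\le2s_k\log n=Hh_k^2.\tag{1}$$

In slot $t$, every internal node $v$ holds a distribution $p_t^v$ over its children. Following these distributions leads to a random leaf. Let $x_t(v)$ be the mean score of the leaf reached from $v$, and let $\bar e_t(u)$ be the mean excess of the leaf reached from the root of tree $u$. Both can be computed once $V_t$ is reported.

For a distribution $q_t$ on $\mathcal G$ and a bin $I$, define

$$\bar e_t(I)=\sum_{u\in I}\frac{q_t(u)}{q_t(I)}\,\bar e_t(u),\qquad a_t(u)=4L\sum_{k=1}^J\big(\bar e_t(u)-\bar e_t(I_k(u))\big).$$

Then $|a_t(u)|\le1$ and $\sum_uq_t(u)a_t(u)=0$. The term $a_t$ compensates a rate when oversized proposals at nearby rates distort its channel estimates.

---
**Algorithm 2: Chained shape and rate selection**

Start with weights $w(u)=1$ and a counter $N(I)=0$ for every bin. Write $w(I)=\sum_{u\in I}w(u)$. In each slot $t$:

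1. While some bin $I$, of level $k$, has $\dfrac{w(I)}{w(\mathcal G)}<\dfrac{h_k}{1+N(I)/A}$, double all weights in $I$ and add one to $N(I)$.
2. Let $q_t$ be the normalized weights and $N_t$ the current counters. For each level-$k$ bin, set $\kappa_t(I)=(1+N_t(I)/A)/h_k$ and $\eta_t(I)=h_k/(8\kappa_t(I))$.
3. At each level-$(k-1)$ node $v$ of each tree $u$, set $p_t^v(v')\propto\exp\big(\eta_t(I_k(u))\sum_{s<t}G_s(v')\big)$.
4. Draw $u_t\sim q_t$ and then a random leaf of tree $u_t$. Send its proposal $S_t$ at rate $\max\{u_t,|S_t|\}$. Observe $V_t$ and $Y_t$.
5. For each bin, put $\hat Y_t(I)=Y_t\mathbb 1\{u_t\in I\}/q_t(I)$. For each level-$k$ node $v'$ of each tree $u$, with parent $v$, set
$$\Delta_t(v')=x_t(v')-f_t(v),\qquad G_t(v')=\hat Y_t(I_k(u))\,\Delta_t(v')-5Lh_k|\Delta_t(v')|.$$
6. Multiply each $w(u)$ by $\exp(-Z_t(u)/K^2)$, where
$$Z_t(u)=\frac{(1-X_tY_t)\mathbb 1\{u_t=u\}}{q_t(u)}+1+a_t(u)\ \ge0 .$$

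---

**Theorem 1.** *Under Assumption 1, for every $\mathcal V$, $\Pi$ and $n\ge2$,*

$$\tfrac12M(n)\ \le\ R(n)\ \le\ C\,(L/b)^2\,\Phi(n)\log^4n,$$

*where $C$ is an absolute constant. Algorithm 2 attains the upper bound.*

*Suppose also that $\mathcal V$ contains nested sets $V(s)$ with $|V(s)|=s$ for $s\in[1/2,1]$, and that sending $V(s)$ at rate $s$ is a policy in $\Pi$. Then $R(n)\ge cn^{2/3}$ for an absolute $c>0$. In this case,*

$$M(n)=n^{\gamma+o(1)}\quad\text{implies}\quad R(n)=n^{\max\{2/3,\,\gamma\}+o(1)}.$$

*Proof:* The upper bound is proved in Section V, in three steps.

1) For any policy, some path in the tree approximates its coverage more and more closely, or reaches a node that outperforms it (Lemma 1).
2) The node learners follow this path, at a cost that grows with the counters of the bins they use (Lemma 2).
3) The weight doublings repay this cost (Lemma 3).

For the first lower bound, fix $r$ and take $\beta_t(s)=1-(s-r)^+/2$. On an $r$-coverable sequence, padded with idle slots to length $n$, the best policy earns $n$. Moreover, $1-X_t\beta_t(r_t)\ge\mathrm{loss}_r(S_t,V_t)/2$. A noiseless learner can run any delivery algorithm by simulating the $Y_t$. Hence $M(n)\le2R(n)$.

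The second lower bound adapts the pricing construction of [12]. We use Pinsker's inequality and

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.\tag{2}$$

Keep the context constant. Let $V_t=V(\max\{1/2,\xi_t\})$, where the $\xi_t$ are i.i.d. uniform on $[0,1]$. A portion sent at rate $r$ covers $V_t$ with probability at most $r$, and $V(r)$ attains this for $r\ge1/2$.

Let $\beta^0(r)=1/(4\max\{r,1/2\})$. Split $[1/2,1]$ into $m=\max\{8,\lceil n^{1/3}\rceil\}$ equal intervals. Obtain $\beta^j$ by adding to $\beta^0$ a tent on interval $j$, with slopes $\pm1/4$ and height $\epsilon=1/(16m)$. Each $\beta^j$ is nonincreasing and $2$-Lipschitz, with values in $[1/4,1/2]$.

Let $T_j$ count the slots whose rate lies inside interval $j$. Choose $j$ with $\mathbb E_0T_j\le n/m$. By (2) and the chain rule, the divergence from the trajectory law under $\beta^0$ to that under $\beta^j$ is at most $n/(48m^3)\le1/48$. Hence $\mathbb E_jT_j\le n/8+n/8$.

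Under $\beta^j$, the algorithm earns at most $n/4+\epsilon\,\mathbb E_jT_j$ in expectation. The policy at the midpoint of interval $j$ earns at least $n/4+\epsilon n/2$. The regret is therefore at least $n/(64m)$. The last claim follows by combining the three bounds. ∎

## IV. Performance for Portions of Arbitrary Shape

In this section, $\Omega=[0,1]^d$ with $d\ge2$, and $|\cdot|$ is Lebesgue measure. Fix $\rho\in(0,1/4]$. The family $\mathcal V$ consists of $\emptyset$ and all compact convex subsets of $\Omega$ that contain a ball of radius $\rho$.

Let $\mathcal F$ be a class of motion predictors $\varphi$, which map contexts into $\Omega$. We assume that $\mathcal F$ contains a constant map and has sup-norm $\delta$-nets of size polynomial in $1/\delta$. Clipped linear regression on the last few positions, with bounded coefficients, is an example.

The class $\Pi$ has one policy for each $\varphi\in\mathcal F$ and each measurable $S\subseteq[-1,1]^d$ with $|S|\le1$. That policy sends $(\varphi(z)+S)\cap\Omega$ at rate $|S|$. In particular, every fixed measurable portion is a policy. Constants in this section may depend on $d,\rho,\mathcal F,L$ and $b$.

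### A. Viewport Feedback

**Theorem 2.** *In this setting, under Assumption 1, for all $n\ge2$,*

$$c\,n^{\gamma_d}\le R(n)\le C\,n^{\gamma_d}\log^5n,\qquad\gamma_d=\max\{2/3,\ 1-1/d\}.$$

*Proof:* The sets $[0,s]\times[0,1]^{d-1}$ meet the additional condition in Theorem 1. It therefore suffices to show that $M(m)\le Cm^{1-1/d}\log(2m)$ for all $m$, and that $M(n)\ge cn^{1-1/d}$ for large $n$.

*Dilation.* Let $U\subseteq[-1,1]^d$ be a finite union of compact convex sets, each containing a ball of radius $\rho$. Let $U^\delta$ be its closed $\delta$-neighborhood. We claim that

$$|U^\delta\setminus U|\le C\delta\qquad(0<\delta\le\sqrt d).\tag{3}$$

Fix a finite $\rho/2$-net of the cube. Assign each convex set to a net point $y$ whose $\rho/2$-ball it contains, and let $U_y$ be the union of the sets assigned to $y$. Convexity of each set gives $U_y^\delta\subseteq y+(1+2\delta/\rho)(U_y-y)$. So $|U_y^\delta\setminus U_y|\le2^d((1+2\delta/\rho)^d-1)$, and summing over $y$ proves (3).

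*Counting shapes.* Let $P_j(U)$ be the union of the half-open dyadic cubes of side $2^{-j}$ that meet $U$. By (3), $|P_j(U)\setminus U|\le C2^{-j}$. Thus $P_j(U)$ is obtained from $P_{j-1}(U)$ by deleting at most $C2^{j(d-1)}$ of at most $C2^{jd}$ cubes. As $U$ varies, $P_j(U)$ therefore takes at most $\exp(Cj2^{j(d-1)})$ values.

*Upper bound on $M$.* Let $\delta=2^{-j}$ with $j\ge1$. Suppose that $(\varphi,S)$ covers the sequence and $|S|\le r$. Choose $\varphi'$ in a fixed $\delta$-net of $\mathcal F$ within $\delta$ of $\varphi$. Put

$$U=\bigcup_t\big(V_t-\varphi(z_t)\big)\subseteq S,\qquad U'=\bigcup_t\big(V_t-\varphi'(z_t)\big)\subseteq U^\delta .$$

Then $(\varphi',P_j(U'))$ covers the sequence, and $|P_j(U')|\le r+C\delta$.

List all pairs of a net predictor and a possible value of $P_j$ of size at most $r+C\delta$. The list has at most $\exp(C\delta^{1-d}\log(1/\delta))$ members. Run randomized halving [13]: in each slot, use a uniformly random member that has covered every viewport so far. If the miss probability is $p$, the list shrinks by the factor $1-p\le e^{-p}$. Since the list never empties,

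$$M(m)\le C\delta m+C\delta^{1-d}\log(1/\delta).$$

Taking $\delta$ of order $m^{-1/d}$ gives the upper bound.

*Lower bound on $M$.* Let $k=\lfloor n^{1/d}/2\rfloor$ and $\delta=1/(2k)$, so that $\delta^d\ge1/n$. For $i\in\{k+1,\dots,2k\}^d$, define a box and its top cell by

$$W_i=\prod_l[0,i_l\delta],\qquad Q_i=\prod_l\big((i_l-1)\delta,\ i_l\delta\big].$$

By pigeonhole, for large $n$ there is a set $\mathcal I$ of $D$ such indices with equal coordinate sums, where $4$ divides $D$ and $cn^{1-1/d}\le D\le n$. For distinct $i,i'\in\mathcal I$, the sets $Q_i$ and $W_{i'}$ are disjoint. Let $B=\bigcup_{i\in\mathcal I}(W_i\setminus Q_i)$. This is a union of boxes with sides at least $1/2$, and it is disjoint from these cells. Set $r=|B|+D\delta^d/4$.

Keep the context constant. Until $D/4$ *special* slots have occurred, make each slot special with probability $\theta=D/(16n)$. A special slot shows $W_i$ for a uniform $i\in\mathcal I$. Any other slot picks a uniform point of $B$ and shows one of the boxes of $B$ that contains it. Every resulting sequence is $r$-coverable.

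Consider a slot before the limit is reached, and a portion $S$ that contains exactly $a$ of the $D$ cells. Since $|B\setminus S|+(|S|-r)^+\ge(a-D/4)\delta^d$, the expected loss is at least

$$\theta\Big(1-\frac aD\Big)+\frac{|B\setminus S|}2+(|S|-r)^+\ \ge\ \min\Big\{\frac\theta2,\frac{D\delta^d}8\Big\}\ \ge\ \frac D{32n}.$$

The middle step separates the cases $a\le D/2$ and $a>D/2$. By Markov's inequality, the limit is reached with probability at most $1/4$. Hence $M(n)\ge D/64$. ∎

**Remark 1.** *If the viewports are rectangles of tiles, the AP can discard all incomplete tiles from its portion without losing coverage. The upper bound then holds against all subsets of tiles and does not depend on the number of tiles.*

### B. Two-Bit Feedback

Let $R^{\mathrm{bits}}(n)$ be the minimax regret of the same problem when the AP observes only $(X_t,Y_t)$.

**Theorem 3.** *In the setting of Theorem 2, for every $\epsilon>0$ there is $c_\epsilon>0$ such that $R^{\mathrm{bits}}(n)\ge c_\epsilon n^{1-\epsilon}$ for all $n$. This holds even with a constant context, i.i.d. viewports and a known time-invariant channel.*

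*Proof:* We hide the best shape in a parity. High-order dependence is also the source of hardness in [14]. It is enough to treat $d=2$, since we can take products with $[0,1]^{d-2}$.

Fix an integer $j\ge2$. Let $m$ be the smallest even positive integer with $m^{j-1}\ge4^{j+3}n$, and let $D=jm$. Inscribe a regular $2D$-gon in the incircle of $\Omega$. Alternate vertices span a core $B$, which leaves $D$ congruent triangular *caps*. The union of $B$ with any set of caps belongs to $\mathcal V$. The total area of the caps is

$$\omega=\tfrac D4\sin(\pi/D)\big(1-\cos(\pi/D)\big)\in[D^{-2},\,1/3].$$

Divide the caps into $j$ groups of $m$. Independently in each group, give a uniformly random half of the caps the sign $\sigma_i=+1$, and the others the sign $-1$. Put $\theta=\omega/j$.

Under $\mathbb P_\sigma$, the viewport is $B$ with probability $1-\theta$. Otherwise it is $B$ together with one cap from each group, where the tuple $(i_1,\dots,i_j)$ has probability $m^{-j}(1+\prod_l\sigma_{i_l})$. Under the reference law $\mathbb P_0$, the tuple is uniform. The channel is

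$$\beta(|B|+y\omega)=\frac{1-\theta}{1-\theta+\theta y^j}\qquad(0\le y\le1),$$

extended by constants on both sides. It is nonincreasing, $2$-Lipschitz and at least $1/2$.

For $S\supseteq B$, let $y_l$ be the fraction of the caps of group $l$ that lie in $S$. Let $\bar\sigma_l$ be the sum of their signs divided by $m$, and put $\psi_\sigma(S)=\prod_l\bar\sigma_l$. The coverage probabilities are

$$\alpha_0(S)=1-\theta+\theta\prod_ly_l,\qquad\alpha_\sigma(S)=\alpha_0(S)+\theta\psi_\sigma(S).$$

If $S\not\supseteq B$, both probabilities vanish, and we set $\psi_\sigma(S)=0$.

The AM–GM inequality gives $\alpha_0(S)\beta(r)\le1-\theta$ whenever $r\ge|S|$. So under $\mathbb P_\sigma$, sending $S$ earns at most $1-\theta+\theta|\psi_\sigma(S)|$ in expectation. The core with all positive caps earns at least $1-\theta+\theta2^{-j-1}$.

Signs within a group are negatively correlated, so the average of $\psi_\sigma(S)^2$ over $\sigma$ is at most $m^{-j}$ for every fixed $S$. If $\psi_\sigma(S)\ne0$, then $S$ contains $B$ and fails to contain some cap. Each cap appears with probability $\theta/m$, so $1/2\le\alpha_\sigma(S)\le1-\theta/m$. By (2), the divergence of one slot is at most $m\psi_\sigma(S)^2$.

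Under $\mathbb P_0$, the portions are independent of $\sigma$. Therefore the average over $\sigma$ of the trajectory divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)$ is at most $nm^{1-j}$. Pinsker's and Jensen's inequalities give

$$\operatorname*{avg}_\sigma\ \mathbb E_\sigma\Big[\frac1n\sum_t|\psi_\sigma(S_t)|\Big]\le m^{-j/2}+\sqrt{nm^{1-j}/2}\le2^{-j-2}.$$

For some $\sigma$, the regret is thus at least $n\theta2^{-j-2}\ge c_jn^{1-2/(j-1)}$. Choose $j$ with $2/(j-1)\le\epsilon$. ∎

**Remark 2.** *The Lipschitz condition cannot be dropped from Theorem 2. Take $D=4n$ caps, and let each viewport be $B$ with one independent uniform cap. Let $\beta=1$ up to rate $|B|+\omega/4$ and $\beta=1/4$ above it. The best portion in hindsight earns $n$. Any algorithm earns at most $n/4$ in expectation, even with viewport feedback.*

## V. Performance Analysis of Chained Shape and Rate Selection

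Fix the sequence $(z_t,V_t,\beta_t)$ and a policy $\pi$. Let $u$ be the smallest base rate with $u\ge r_\pi$, and put $g_t=\mathbb 1\{V_t\subseteq S_\pi(z_t)\}$. The *value* of a root-to-leaf path $\mathbf v=(v_0,\dots,v_J)$ in tree $u$ is

$$\mathrm{val}(\mathbf v)\triangleq\sum_t\beta_t(u)f_t(v_J)-6L\sum_{k=1}^Jh_k\sum_t|f_t(v_k)-f_t(v_{k-1})| .$$

**Lemma 1.** *(Existence of a good path) With probability at least $1-J2^{-n}$ over the seeds, some path satisfies*

$$\mathrm{val}(\mathbf v)\ge\sum_t\beta_t(u)g_t-96JL\Gamma/b .$$

*Proof.* Define

$$D^-(v)=\sum_t(g_t-f_t(v))^+,\qquad D^+(v)=\sum_t(f_t(v)-g_t)^+,\qquad D=D^-+D^+.$$

Call a level-$k$ node *close* if $D(v)\le4\Gamma/(bh_k)$. The root is close, because $D(v_0)\le n\le\Gamma K$.

Let $v$ be a close node of level $k-1$, chosen using only the seeds of levels below $k$. We claim that, with probability at least $1-2^{-n}$, it has a child $v'$ with

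$$D^-(v')\le\Gamma/h_k.\tag{4}$$

Let $\tilde V_t=V_t$ if $g_t=1$, and $\tilde V_t=\emptyset$ otherwise. For one level-$k$ seed, consider the *ideal run* that appends $(z_\tau,\tilde V_\tau)$ after each block. Let $\tilde S_t$ be its output before any replacement by $\emptyset$.

The appended sequence is $u$-coverable and independent of the learner's coins. Each sampled slot is uniform in its block, and is independent of the coins and of the history at the start of that block. Hence

$$\mathbb E\sum_{t=1}^n\mathrm{loss}_u(\tilde S_t,\tilde V_t)\le\ell_k\big(1+M(m_k)\big)\le\ell_k\Big(\frac{2}{\ell_k}\Big)^{2/3}\Phi\le\frac{2\Phi}{h_k}.$$

Replacing an oversized output by $\emptyset$ can only raise its score. So the score $f_t$ of the ideal run satisfies $(g_t-f_t)^+\le\lambda\,\mathrm{loss}_u(\tilde S_t,\tilde V_t)$ for both values of $g_t$. By Markov's inequality, the ideal run satisfies (4) with probability at least $3/4$.

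Next, the bit $\mathbb 1\{f_t(v)>1/2\}$ differs from $g_t$ in at most $2D(v)\le16\Gamma/(bh_k)$ slots. Each slot is sampled with probability $h_k^3$, so the expected number of sampled disagreements is at most $s_k/4$. With probability at least $3/4$ there are at most $s_k$ of them. Taking $F$ to be this set makes the ideal run a child of $v$. Each of the $n$ independent seeds therefore succeeds with probability at least $1/2$, which proves the claim.

Now build a path from the root. While the current node is close, move to a child satisfying (4). After reaching a node that is not close, use only copying children. This succeeds with probability at least $1-J2^{-n}$.

Let $k^*$ be the last level at which (4) was used. Copying steps contribute nothing to the penalty in $\mathrm{val}$. For $k\le k^*$, bound the level-$k$ penalty by $6Lh_k(D(v_k)+D(v_{k-1}))$. The terms that involve close nodes total at most $72JL\Gamma/b$. Also, since $b\le\beta_t\le1$,

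$$\sum_t\beta_t(u)\big(g_t-f_t(v_J)\big)\le D^-(v_{k^*})-bD^+(v_{k^*}).\tag{5}$$

*Case 1: $v_{k^*}$ is close.* Then $k^*=J$, and (5) is at most $\Gamma/h_J\le24L\Gamma/b$.

*Case 2: $v_{k^*}$ is not close.* The remaining penalty term is $6Lh_{k^*}D(v_{k^*})\le bD(v_{k^*})/2$. Adding it to (5) gives at most

$$(1+b)D^-(v_{k^*})-\frac b2D(v_{k^*})\le\frac{2\Gamma}{h_{k^*}}-\frac{2\Gamma}{h_{k^*}}=0 .$$

The lemma follows in both cases. □

Let $\mathbb E_t$ denote expectation given the seeds and all slots before $t$. Put $\mu_t(u)=\mathbb E_t[X_tY_t\mid u_t=u]$ and $\bar N(u)=\sum_{k=1}^JN_n(I_k(u))$. The proof of Lemma 3, which does not use Lemma 2, shows that step 1 always terminates and that the counters are integrable.

**Lemma 2.** *(Following a path) Conditionally on the seeds, every path $\mathbf v$ in tree $u$ satisfies*

$$\mathbb E\sum_t\big(\mu_t(u)-a_t(u)\big)\ge\mathrm{val}(\mathbf v)-8HJ-\frac{K^2}2\,\mathbb E\bar N(u).$$

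*Proof.* We use the usual bound for exponential weights. Suppose there are $Q$ experts, the $\eta_t$ are nonincreasing, and $\eta_t|G_t|\le1$. Then for every expert $i$,

$$\sum_tG_t(i)\le\sum_t\langle p_t,G_t+\eta_tG_t^2\rangle+\frac{\log Q}{\eta_n}.\tag{6}$$

To see this, note that $\Psi_t(\eta)=\eta^{-1}\log\big(Q^{-1}\sum_i\exp(\eta\sum_{s\le t}G_s(i))\big)$ is nondecreasing in $\eta$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)\le\langle p_t,G_t+\eta_tG_t^2\rangle$. Summing over $t$ yields (6).

Fix $k$. Abbreviate $I=I_k(u)$, $\kappa_t=\kappa_t(I)$, $\eta_t=\eta_t(I)$ and $\hat Y_t=\hat Y_t(I)$. Step 1 ensures that $0\le\hat Y_t\le\kappa_t$. We also have $\kappa_t\ge1$, $\mathbb E_t\hat Y_t\le1$, $|\Delta_t|\le2$ and $5Lh_k\le1$. For every child $v'$ of $v_{k-1}$, it follows that $\eta_t|G_t(v')|\le4\eta_t\kappa_t\le1$ and

$$\eta_t\,\mathbb E_tG_t(v')^2\le2\eta_t|\Delta_t(v')|\,\mathbb E_t(\hat Y_t+1)^2\le8\eta_t\kappa_t|\Delta_t(v')|=h_k|\Delta_t(v')| .$$

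When $u_t\in I$, the transmitted rate differs from $u$ by at most $h_k$ plus the excess. Assumption 1 gives

$$|\mathbb E_t\hat Y_t-\beta_t(u)|\le Lh_k+L\bar e_t(I).$$

The last two displays imply

$$\mathbb E_tG_t(v')\ge\beta_t(u)\Delta_t(v')-6Lh_k|\Delta_t(v')|-2L\bar e_t(I),\tag{7}$$

$$\mathbb E_t\big[G_t(v')+\eta_tG_t(v')^2\big]\le\beta_t(u)\Delta_t(v')-3Lh_k|\Delta_t(v')|+2L\bar e_t(I).\tag{8}$$

For $0\le k\le J$, define

$$U_k\triangleq\mathbb E\sum_t\Big(\beta_t(u)x_t(v_k)-6Lh_k|x_t(v_k)-f_t(v_k)|\Big).$$

Apply (6) at the node $v_{k-1}$ with the expert $v_k$, and take expectations. On the left, use (7) and

$$|\Delta_t(v_k)|\le|x_t(v_k)-f_t(v_k)|+|f_t(v_k)-f_t(v_{k-1})| .$$

On the right, use (8), Jensen's inequality, $3h_k=6h_{k-1}$ and $\langle p_t,\Delta_t\rangle=x_t(v_{k-1})-f_t(v_{k-1})$. By (1), $(\log Q)/\eta_n\le8H(1+N_n(I)/A)$, and $8H/A=K^2/2$. We obtain

$$U_{k-1}\ge U_k-6Lh_k\sum_t|f_t(v_k)-f_t(v_{k-1})|-4L\,\mathbb E\sum_t\bar e_t(I_k(u))-8H-\frac{K^2}2\mathbb EN_n(I_k(u)).$$

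At a leaf, $x_t=f_t$. Summing over $k$ and dropping the penalty in $U_0$ gives

$$\mathbb E\sum_t\Big(\beta_t(u)x_t(v_0)+4L\sum_k\bar e_t(I_k(u))\Big)\ge\mathrm{val}(\mathbf v)-8HJ-\frac{K^2}2\mathbb E\bar N(u).\tag{9}$$

Finally, the random leaf of tree $u$ covers $V_t$ with probability $x_t(v_0)+\lambda\bar e_t(u)$. By Assumption 1,

$$\mu_t(u)\ge\beta_t(u)x_t(v_0)+(b\lambda-L)\bar e_t(u)=\beta_t(u)x_t(v_0)+4JL\bar e_t(u).$$

So $\mu_t(u)-a_t(u)$ is at least the summand on the left of (9). □

**Lemma 3.** *(Selecting the rate) Step 1 always terminates, and for an absolute constant $C$,*

$$\mathbb E\sum_t\big(\mu_t(u)-a_t(u)-X_tY_t\big)\le CJH\log n-\frac{K^2}2\,\mathbb E\bar N(u).$$

*Proof.* At any moment, let $N^*$ be the largest counter, and let $P$ be the total increase of $\log w(\mathcal G)$ caused by doublings so far. Doubling a level-$k$ bin whose counter equals $i$ contributes at most $h_k/(1+i/A)$. Level $k$ has $1/h_k$ bins, so

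$$P\le J\big(1+A\log(1+N^*/A)\big)\le J+J^2A+N^*/4.\tag{10}$$

The second inequality uses $\log(1+y)\le\sqrt y$.

Let $\Lambda(u')$ be the sum of the costs $Z_t(u')$ charged so far. Since costs are nonnegative, every base rate $u'$ satisfies

$$\log2\sum_kN(I_k(u'))-\frac{\Lambda(u')}{K^2}=\log w(u')\le\log K+P .$$

Choose $u'$ in a bin with counter $N^*$ and use (10). This gives

$$N^*\le3\Big(\log K+J+J^2A+K^{-2}\sum_{u'}\Lambda(u')\Big).$$

The right side does not change during step 1, so that step terminates. Moreover, $\mathbb E_tZ_t(u')\le3$ and $A\ge1$, so the final value of $N^*$ satisfies $\mathbb EN^*/A=O(n)$. Jensen's inequality and the first bound in (10) give $\mathbb EP=O(JA\log n)$.

Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the final weights satisfy

$$\bar N(u)\log2-\sum_t\frac{Z_t(u)}{K^2}\le\log w(\mathcal G)\le\log K+P-\sum_t\frac{\langle q_t,Z_t\rangle}{K^2}+\sum_t\frac{\langle q_t,Z_t^2\rangle}{2K^4}.$$

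We also have

$$\langle q_t,Z_t\rangle=2-X_tY_t,\qquad\mathbb E_tZ_t(u)=2-\mu_t(u)+a_t(u),\qquad\mathbb E_t\langle q_t,Z_t^2\rangle\le2K+8\le10K.$$

Hence the left side of the lemma is at most

$$K^2(\log K+\mathbb EP)+\frac{5n}K-K^2\log2\cdot\mathbb E\bar N(u).$$

The result follows from $K^2\le K^2A=16H$, $n/K\le K^2$ and $\log2>1/2$. □

*Proof of the upper bound in Theorem 1:* On the event of Lemma 1, use the path that it provides. Otherwise use the path of copies of the root, whose value is nonnegative. The second case costs at most $nJ2^{-n}\le J$ in expectation. Rounding $r_\pi$ up to $u$ costs at most $Ln/K$. When Lemmas 2 and 3 are combined, the terms in $\bar N(u)$ cancel. Therefore

$$\sum_t\beta_t(r_\pi)g_t-\mathbb E\sum_tX_tY_t\le\frac{Ln}K+\frac{96JL\Gamma}b+J+8HJ+CJH\log n .$$

Here $n/K\le\Phi$, $J=O(\log n)$, $\Gamma=O(Lb^{-1}\Phi\log n)$ and $H=O(Lb^{-2}\Phi\log^2n)$. The right side is thus $O((L/b)^2\Phi\log^4n)$, uniformly in $\pi$ and in the sequence. ∎

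## VI. Conclusion

We studied scene delivery without a preset list of portions and without stationarity or independence. The channel was assumed to have a success probability that is Lipschitz in the rate and bounded away from zero. With viewport feedback, the regret exponent is at most the larger of $2/3$ and the exponent of noiseless viewport prediction. For convex viewports containing a ball of fixed radius, portions of arbitrary shape can be learned with regret $\tilde\Theta(n^{2/3})$ in dimensions two and three. The two outcome bits alone give regret $n^{1-o(1)}$.

The trees in our algorithm have exponential size. It remains open whether the same regret is attainable in polynomial time for viewports of a fixed shape, and what the exponent is when the success probability may vanish.
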